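\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Critical Batch Size for Submodular Maximization\\ with Batched Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total $k$-batch curvature $c_k$ of a polymatroid set function is the largest fraction of its value that a batch of $k$ elements can lose in the presence of all other elements. It is nonincreasing in $k$, and the best approximation ratio under a matroid constraint in terms of $c_1$ is $1-c_1/e$. In this paper, we ask how large $k$ can be before the ratio $1-c_k/e$ becomes unattainable. We show that the critical batch size is exactly $2-e/2\approx0.641$ times the rank of the matroid. Specifically, one polynomial-time strategy, which never enumerates batches, achieves $1-c_k/e-\varepsilon$ simultaneously for all $k$ up to this size. For every larger fraction of the rank, the same guarantee requires exponentially many function evaluations, even for a uniform matroid. Beyond the critical size, the loss per unit of curvature, for small curvature, rises from $1/e$ to $1/2$, and we determine it to within four percent. Finally, we discuss a sensing example and a coverage example.
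\end{abstract}

\noindent\textbf{Keywords} Curvature $\cdot$ Matroid $\cdot$ Multilinear extension $\cdot$ Query complexity $\cdot$ Submodular

\section{Introduction}

Sensor placement, maximum coverage, welfare maximization, and task scheduling all ask for an independent set of a matroid on which a nondecreasing submodular function is as large as possible. With polynomially many function evaluations, the best approximation ratio for this problem is $1-1/e$ \cite{NW,CCPV}. More is possible when the function is close to additive. If its total curvature \cite{CC} is $c$, then the best ratio is $1-c/e$ \cite{SVW}.

The total curvature is decided by the worst single element, so one redundant element makes it equal to $1$. In their analysis of the batched greedy strategy, Liu \emph{et al.}~\cite{LZCP} introduced the total $k$-batch curvature $c_k$, which tests batches of $k$ elements instead. They proved that $c=c_1\ge c_2\ge\dots\ge c_K$, where $K$ is the rank of the matroid. Larger batches therefore give better bounds, but the batched greedy strategy pays for them by searching through all batches of size $k$.

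This suggests a question about the parameter itself. \emph{How far down the sequence $c_1\ge\dots\ge c_K$ can we go and still achieve $1-c_k/e$ in polynomial time?} One might expect the answer to be a bounded number of steps, because the definition of $c_k$ involves all sets of size $k$. One might also expect that we can go all the way to $c_K$.

Our main contribution is to show that both expectations are wrong and to locate the transition exactly. The ratio $1-c_k/e-\varepsilon$ is attainable for
\[
k\le\Bigl(2-\frac e2\Bigr)K,
\]
and for no larger constant fraction of $K$. The running time does not depend on $k$. The constant comes from two competing obstacles. The classical one costs $c/e$ at every batch size. The second, which we construct, costs about $c/(4-2k/K)$ for small $c$. Most of the work lies in proving that no third obstacle appears before these two meet. We do not determine the exact ratio beyond the critical size.

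In Section~\ref{sec:prelim}, we give definitions and review previous work. In Section~\ref{sec:main}, we describe the strategy, prove its performance bound, and show that the range of batch sizes cannot be enlarged. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:open} lists open problems. Two inequalities in one real variable are proved in Appendix~\ref{app}. Their proof uses a short list of values of elementary functions, which can be checked with a calculator.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polymatroid Set Functions and Batched Curvature}

Let $(X,\mathcal I)$ be a matroid of rank $K$ with $|X|=n$. Its \emph{base polytope} $P$ is the convex hull of the indicator vectors $\one_T$ of its bases $T$. For $f:2^X\to\mathbb R$, write $\varrho_I(A)=f(A\cup I)-f(A)$. The function $f$ is \emph{submodular} if $\varrho_j(A)\ge\varrho_j(B)$ whenever $A\subseteq B$ and $j\notin B$. It is a \emph{polymatroid set function} if it is also nondecreasing and $f(\emptyset)=0$. We consider the problem
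\begin{equation}\label{problem}
\text{maximize } f(S),\quad\text{subject to } S\in\mathcal I .
\end{equation}
For a polymatroid set function, some base is optimal, and we denote it by $O$. We assume $f(O)>0$.

Put $f^*(I)=\varrho_I(X\setminus I)$. If $f$ is submodular, then so is $-f^*$. The \emph{total $k$-batch curvature} \cite{LZCP} is
\[
c_k=\max\Bigl\{1-\frac{f^*(I)}{f(I)}:\ |I|=k,\ f(I)\ne0\Bigr\}.
\]
For a submodular $f$, all marginal values are bounded in absolute value by
\[
\Delta=\max_{j\in X}\max\{|\varrho_j(\emptyset)|,\ |\varrho_j(X\setminus\{j\})|\}.
\]
Deleting the loops of the matroid does not increase $c_k$. So for a polymatroid set function we assume that there are no loops, and then $\Delta\le f(O)$.

The function and the matroid are given by oracles. Real arithmetic, elementary functions, and random sampling have unit cost. Our lower bound counts only evaluations of $f$.

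\subsection{Review of Previous Work}

Conforti and Cornu\'ejols~\cite{CC} proved that the greedy strategy achieves $1/(1+c_1)$ for a general matroid and $(1-e^{-c_1})/c_1$ for a uniform matroid. Vondr\'ak~\cite{Von10} obtained the latter ratio for every matroid. Sviridenko \emph{et al.} then settled the case $k=1$.

\begin{theorem}[\cite{SVW}]\label{thm:svw}
For a polymatroid set function and every fixed $\varepsilon>0$, problem \eqref{problem} has a randomized polynomial-time $(1-c_1/e-\varepsilon)$-approximation. For every $c\in(0,1)$, polynomially many evaluations do not suffice to achieve $1-c/e+\varepsilon$ on all instances with $c_1\le c$, even for uniform matroids.
\end{theorem}

Liu \emph{et al.}~\cite{LZCP} gave the harmonic bound $1/(1+c_k)$ for the $k$-batch greedy strategy, and an exponential bound for uniform matroids (see Section~\ref{sec:cover}). From their paper we use only the following result.

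\begin{theorem}[\cite{LZCP}]\label{thm:mono}
For a polymatroid set function, $c_1\ge c_2\ge\dots\ge c_K$.
\end{theorem}

Other refinements of curvature go in different directions. Soma and Yoshida~\cite{SY} improve on $1-c_1/e$ when $f$ is decomposed into a nondecreasing submodular part and an $M^\natural$-concave part. Chen and Kuhnle~\cite{CK} define a curvature through pairs of sets, which equals $c_1$ for polymatroid set functions. Neagu \emph{et al.}~\cite{NPA} give curvature bounds for batches chosen by individual gains. We know of no previous polynomial-time guarantee of $1-c_k/e$ for batches proportional to the rank, and of no lower bound showing that this ratio can fail.

Our method builds on several known ideas. Averaging gradients along a path underlies the non-oblivious methods of Filmus and Ward~\cite{FW} and Zhang \emph{et al.}~\cite{Zhang}. Lemma~\ref{lem:ascent} is a form of the reduction to online linear optimization of Pedramfar and Aggarwal~\cite{PA}, with the regret bound of Zinkevich~\cite{Zin}. The paths in Lemma~\ref{lem:path} are built from those of the measured continuous greedy strategy \cite{FNS} and their mirror images. The lower bound uses a hidden bipartition, as in \cite{FMV,Von13}. The new ingredients are the random contraction in Proposition~\ref{prop:main} and the odd perturbation in Theorem~\ref{thm:hard}.

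\subsection{Properties of Submodular Functions}

The \emph{multilinear extension} of a set function $h$ is $H(y)=\E h(S_y)$, where $S_y$ contains each $j$ independently with probability $y_j$. We denote the extensions of $f$ and $f^*$ by $F$ and $F^*$, so that $F^*(y)=f(X)-F(\one-y)$. We write $\odot$ for the coordinatewise product, $\omega(S)=\sum_{j\in S}\omega_j$, and $u_+=\max\{u,0\}$. The next three lemmas are standard.

\begin{lemma}[\cite{CCPV}]\label{lem:concave}
If $h$ is submodular, then each partial derivative of $H$ is nonincreasing in every coordinate. Hence $H$ is concave along nonnegative and along nonpositive directions. Moreover, $h(S_y\cup\{j\})-h(S_y\setminus\{j\})$ is an unbiased estimate of $\partial_jH(y)$.
\end{lemma}

Given an ordering of the ground set, the \emph{greedy vector} of $h$ assigns to each element its marginal value with respect to its predecessors.

\begin{lemma}[\cite{Edm}]\label{lem:greedy}
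Let $h$ be submodular with $h(\emptyset)=0$. Every greedy vector $\omega$ satisfies $\omega(S)\le h(S)$ for all $S$, with equality for the initial segments of its ordering.
\end{lemma}

\begin{lemma}[\cite{CCPV,Von13}]\label{lem:round}
Given a point $x$ in the base polytope of a matroid, randomized pipage rounding returns in polynomial time a base $S$ with $\E h(S)\ge H(x)$ for every submodular $h$.
\end{lemma}

\section{Main Results}\label{sec:main}

In this section, we first define the strategy. Then we derive its performance bound for batch sizes up to the critical one, and finally we study larger batches. Throughout,
\[
\kappa=2-\frac e2\approx0.640859,\qquad t=1-\kappa\approx0.359141,\qquad \lambda=\frac1{e\kappa}\approx0.574041.
\]

\subsection{Projected Ascent Strategy}

Let $f$ be submodular with $f(\emptyset)=0$ and $\Delta>0$. We call a set function $\Theta$ \emph{certifiable} if, given $x\in(0,1)^X$, we can sample in polynomial time and with $O(n)$ evaluations a vector $V$ such that $\|V\|_\infty\le2\Delta$ and
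\begin{equation}\label{cert}
F(x)+\ip{\E V}{\one_T-x}\ge\Theta(T)\qquad\text{for all }T\subseteq X.
\end{equation}
Given such a sampler and $\varepsilon>0$, the strategy is as follows.

\medskip
Step 1: Let $N=\lceil(4n/\varepsilon)^2\rceil$ and choose any $x^1\in P$.

Step 2: For $i=1,\dots,N$, sample $V^i$ at a point of $(0,1)^X$ within $\ell_1$-distance $\varepsilon/6$ of $x^i$. Let $x^{i+1}$ be the Euclidean projection of $x^i+V^i/(2\Delta\sqrt N)$ onto $P$.

Step 3: Choose $i\in\{1,\dots,N\}$ uniformly, round $x^i$ to a base $S$, and return $S$.
\medskip

Projection onto $P$ takes polynomial time \cite{Gro}. The strategy uses $O(n^3/\varepsilon^2)$ evaluations of $f$.

\begin{lemma}\label{lem:ascent}
If $\Theta$ is certifiable, then $\E f(S)\ge\Theta(T)-\varepsilon\Delta$ for every base $T$.
\end{lemma}
\begin{proof}
Projection does not increase the distance to $\one_T$, so
\[
\|x^{i+1}-\one_T\|^2\le\|x^i-\one_T\|^2-\frac{\ip{V^i}{\one_T-x^i}}{\Delta\sqrt N}+\frac nN .
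\]
Summing gives $\frac1N\sum_i\ip{V^i}{\one_T-x^i}\le2n\Delta/\sqrt N\le\varepsilon\Delta/2$. Conditionally on $x^i$, inequality \eqref{cert} holds for $x^i$ and $V^i$ up to an error of $3\Delta\cdot\varepsilon/6$. Average over $i$ and apply Lemma~\ref{lem:round}.
\end{proof}

\subsection{Performance Bounds up to the Critical Batch Size}

The curvature enters our analysis only through the following proposition.

\begin{proposition}\label{prop:curv}
If $f$ is a polymatroid set function and $k/K\le s\le1$, then
\[
F^*(s\one_O)\ge(1-c_k)\,s\,f(O).
\]
\end{proposition}
\begin{proof}
The function $(1-c_k)f-f^*$ is submodular and is nonpositive on sets of size $k$. The point $y=(k/K)\one_O$ lies in the base polytope of the uniform matroid of rank $k$. Lemma~\ref{lem:round} therefore gives $F^*(y)\ge(1-c_k)F(y)$, and $F(y)\ge(k/K)f(O)$ by concavity. Finally, $F^*(s\one_O)$ is convex in $s$ and vanishes at $0$, so $F^*(s\one_O)/s$ is nondecreasing.
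\end{proof}

It thus suffices to certify $(1-1/e)f(T)+\lambda F^*(\kappa\one_T)$. We assemble the sampler from three kinds of paths. For $\eta\in(0,1)$ and $y\in[0,1]$, define
\begin{gather*}
\mu_0(y,\eta)=\frac{y-y^{1/(1-\eta)}}{\eta},\qquad \mu_\infty(y,\eta)=\mu_0(1-y,1-\eta),\\
\mu_1(y,\eta)=(1-y)\frac{1-e^{\eta-1}}{1-\eta}+\frac1e\,\mu_0\bigl(1-(1-y)e^\eta,\eta\bigr).
\end{gather*}
We use $\mu_1$ only for $y\ge\eta$, in which case $(1-y)e^\eta\le1$.

\begin{lemma}\label{lem:path}
Let $h$ be a submodular function on $Y\subseteq X$ whose marginal values are bounded by $\Delta$ in absolute value. Let $x\in(0,1)^Y$, $y\in[0,1]^Y$, and $\tau\in\{0,1,\infty\}$, with $y\ge x$ if $\tau=1$. Let $0\le m_j\le\mu_\tau(y_j,x_j)$ for $j\in Y$. Then we can sample, with $O(n)$ evaluations, a vector $V$ such that $\|V\|_\infty\le\Delta$ and
\[
H(y)+\ip{\E V}{\one_T-x}\ge\ip{\omega}{y+m\odot(\one_T-x)}
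\]
for every $T\subseteq Y$ and every $\omega$ satisfying $\omega(S)\le h(S)$ for all $S\subseteq Y$.
\end{lemma}
\begin{proof}
We construct a Lipschitz path $\gamma:[0,\infty)\to[0,1]^Y$ with $\gamma(0)=y$, and rates $a(s)$, such that almost everywhere
\begin{equation}\label{path}
\begin{aligned}
0\le a_j\le1-\gamma_j,&\quad \gamma_j'=-x_ja_j &&\text{for } s<\tau,\\
0\le a_j\le\gamma_j,&\quad \gamma_j'=(1-x_j)a_j &&\text{for } s>\tau,
\end{aligned}
\end{equation}
and $\int_0^\infty e^{-s}a_j(s)\,ds=m_j$.

For $\tau=0$, take $a_j=\gamma_j=y_je^{(1-x_j)s}$ until $\gamma_j$ reaches $1$, and $a_j=0$ afterwards. For $\tau=\infty$, take $a_j=1-\gamma_j=(1-y_j)e^{x_js}$ until $\gamma_j$ reaches $0$, and $a_j=0$ afterwards. For $\tau=1$, follow the second rule until time $1$ and then the first rule from the point reached. In each case the integral equals $\mu_\tau(y_j,x_j)$. Any smaller nonnegative value is obtained by a convex combination with the constant solution $(\gamma_j,a_j)=(y_j,0)$.

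Draw $s$ with density $e^{-s}$, and let $V$ be the coordinatewise product of $a(s)$ and the estimate of $\nabla H(\gamma(s))$ from Lemma~\ref{lem:concave}. Put $u=a\odot(\one_T-x)-\gamma'$. By \eqref{path}, $u=a\odot\one_T\ge0$ before time $\tau$, and $u=-a\odot\one_{Y\setminus T}\le0$ after it. In both cases $\gamma+u\in[0,1]^Y$. Hence
\[
H(\gamma)+\ip{\nabla H(\gamma)}{u}\ge H(\gamma+u)\ge\ip{\omega}{\gamma+u}.
\]
Multiply by $e^{-s}$ and integrate. The claim follows from the identity $\int_0^\infty e^{-s}(\varphi-\varphi')\,ds=\varphi(0)$, applied to $\varphi=H\circ\gamma$ and to $\varphi=\gamma$.
\end{proof}

We need the weights $m_j$ to add up to $1-1/e$ in every coordinate. Small coordinates of $x$ favor a large $\tau$, and large coordinates favor $\tau=0$, but Lemma~\ref{lem:path} requires one $\tau$ for all of them. We will therefore separate the coordinates at a random level and contract the lower ones. In the next lemma, statement~a says that this collects enough weight. Statement~b says that the loss caused by the contraction can be paid for.

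\begin{lemma}\label{lem:scalar}
There is an explicit constant $\theta\approx0.22772$ with the following property. For $\eta\in(0,1)$, put $w=\frac3{10}(\eta-\theta)_+$. There are explicit numbers $0\le y^-\le\eta\le y^+\le1$ such that $(1-w)y^++wy^-=\eta$ and the following statements hold:
\begin{itemize}
\item[a.] We have $R(\eta)\ge1-1/e$, where
\[
R(\eta)=(1-w)\mu_1(y^+,\eta)+w\mu_0(y^-,\eta)+\lambda\min\{\eta,\theta\}\mu_\infty(t,\eta)+\lambda(\eta-\theta)_+\mu_0(t,\eta).
\]
\item[b.] We have $\frac3{10}\bigl(y^-+(1-\eta)\mu_0(y^-,\eta)\bigr)+\lambda\bigl(t+(1-\eta)\mu_0(t,\eta)\bigr)\le\lambda$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app}. We now prove the central inequality.

\begin{proposition}\label{prop:main}
For every submodular $f$ with $f(\emptyset)=0$, the function
\[
\Theta(T)=(1-1/e)f(T)+\lambda F^*(\kappa\one_T)
\]
is certifiable.
\end{proposition}
\begin{proof}
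Fix $x\in(0,1)^X$ and label the elements so that $x_1\le\dots\le x_n$. For $\xi\in[0,1]$, let $L_\xi=\{j:x_j\le\xi\}$ and $U_\xi=X\setminus L_\xi$. Define the contraction $f^\xi(S)=\varrho_S(L_\xi)$ for $S\subseteq U_\xi$, and let $F^\xi$ be its multilinear extension. Take $w_j$ and $y_j^\pm$ from Lemma~\ref{lem:scalar} with $\eta=x_j$, and set
\[
(m_j^+,m_j^-,m_j',m_j'')=\frac{1-1/e}{R(x_j)}\bigl(\mu_1(y_j^+,x_j),\ \mu_0(y_j^-,x_j),\ \mu_\infty(t,x_j),\ \mu_0(t,x_j)\bigr).
\]
The scaling factor is at most $1$ by statement~a.

\emph{Linearizing the last term of $\Theta$.} Let $g(S)=F^*(\kappa\one_S)$ and
\[
b_j=g(\{j,\dots,n\})-g(\{j+1,\dots,n\})=\kappa\,\partial_jF(\one-\kappa\one_{\{j+1,\dots,n\}}).
\]
The function $-g$ is submodular, and $-b$ is one of its greedy vectors. Hence $b(T)\ge g(T)$ for all $T$, and $b(U_\xi)=g(U_\xi)=f^\xi(U_\xi)-F^\xi(t\one)$. Since $x=\int_0^1\one_{U_\xi}\,d\xi$, we get
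\begin{equation}\label{lin}
\ip{b}{\one_T-x}\ge g(T)+\int_0^1\bigl(F^\xi(t\one)-f^\xi(U_\xi)\bigr)\,d\xi .
\end{equation}

\emph{Contracting at a random level.} Let $\zeta$ have density $3/10$ on $(\theta,1)$, and let $\zeta=1$ with the remaining probability. Put $Z_j=y_j^-$ if $\zeta<x_j$, and $Z_j=y_j^+$ otherwise. The first case has probability $w_j$, so $\E Z=x$. Also, each $Z_j$ is nondecreasing in $\zeta$.

Replace the coordinates of $Z$ by their means one at a time. Each replacement subtracts from $F$ the product of $Z_j-x_j$ and a partial derivative that is nonincreasing in $\zeta$. By Chebyshev's association inequality, this product has nonpositive mean. Using submodularity for the second inequality, we obtain
\begin{equation}\label{cut}
F(x)\ge\E F(Z)\ge\E\bigl[F(y^+\odot\one_{L_\zeta})+F^\zeta(y^-)\bigr].
\end{equation}
Here and below, vectors are restricted or extended by zeros as needed.

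\emph{The sampler.} Draw $\zeta$ as above and $\xi$ uniformly from $[0,1]$. Apply Lemma~\ref{lem:path} three times:
\begin{itemize}
\item to $f$ restricted to $L_\zeta$, at $y^+$, with $(\tau,m)=(1,m^+)$, obtaining $V^+$;
\item to $f^\zeta$, at $y^-$, with $(\tau,m)=(0,m^-)$, obtaining $V^-$;
\item to $f^\xi$, at $t\one$, with $(\tau,m)=(\infty,m')$ if $\xi\le\theta$ and $(\tau,m)=(0,m'')$ otherwise, obtaining $V^\circ$.
\end{itemize}
Let $\hat b$ be the estimate of $b$ from Lemma~\ref{lem:concave}, and let $V=V^++V^-+\lambda V^\circ+\lambda\hat b$. The vectors $V^+$ and $V^-$ have disjoint supports, so $\|V\|_\infty\le(1+\lambda+1/e)\Delta\le2\Delta$.

\emph{Verifying \eqref{cert}.} Fix $T$. Order $X$ by listing $T$ first and then $X\setminus T$, each by increasing label. Let $\omega$ be the greedy vector of $f$ for this ordering, and let $\omega^\xi$ be that of $f^\xi$ for the induced ordering of $U_\xi$. If $\xi<x_j$, then every element of $L_\xi$ has a label smaller than $j$. Therefore, for $\xi<x_j$,
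\begin{equation}\label{omega}
\omega_j^\xi=\omega_j\ \text{ if } j\notin T,\qquad \omega_j^\xi\le\omega_j\ \text{ if } j\in T,
\end{equation}
where the inequality follows from submodularity.

Add $\lambda$ times \eqref{lin} to \eqref{cut}. Use the three instances of Lemma~\ref{lem:path} with the vectors $\omega$, $\omega^\zeta$, and $\omega^\xi$, respectively, and substitute $f^\xi(U_\xi)=\omega^\xi(U_\xi)$. With $\delta=\one_T-x$, this gives
\begin{equation}\label{sum}
F(x)+\ip{\E V}{\delta}\ge\lambda g(T)+\sum_{j\in X}\Bigl[(1-w_j)(y_j^++m_j^+\delta_j)\,\omega_j+\int_0^{x_j}\pi_j(\xi)\,\omega_j^\xi\,d\xi\Bigr],
\end{equation}
where
\[
\pi_j(\xi)=\begin{cases}
\lambda(t+m_j'\delta_j-1),&\xi\le\theta,\\
\frac3{10}(y_j^-+m_j^-\delta_j)+\lambda(t+m_j''\delta_j-1),&\xi>\theta.
\end{cases}
\]
If $j\in T$, then $\delta_j=1-x_j$ and $\pi_j(\xi)\le0$. For $\xi\le\theta$, this holds because $(1-x_j)\mu_\infty(t,x_j)\le1-t$. For $\xi>\theta$, it follows from statement~b. By \eqref{omega}, replacing every $\omega_j^\xi$ with $\omega_j$ thus does not increase the right side of \eqref{sum}.

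After this replacement, the coefficient of $\omega_j$ is
\[
x_j-\lambda\kappa x_j+(1-1/e)\delta_j=(1-1/e)(x_j+\delta_j),
\]
by the definition of $R$ and because $\lambda\kappa=1/e$. So the sum in \eqref{sum} is at least $(1-1/e)\,\omega(T)=(1-1/e)f(T)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(X,\mathcal I)$ be a matroid of rank $K$, let $f$ be a polymatroid set function, and let $\varepsilon>0$. In time polynomial in $n$ and $1/\varepsilon$, the projected ascent strategy with the sampler of Proposition~\ref{prop:main} returns a base $S$ such that
\[
\frac{\E f(S)}{f(O)}\ge1-\frac{c_k}{e}-\varepsilon\qquad\text{for every }1\le k\le\Bigl(2-\frac e2\Bigr)K .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ascent} and Proposition~\ref{prop:main},
\begin{equation}\label{additive}
\E f(S)\ge(1-1/e)f(O)+\lambda F^*(\kappa\one_O)-\varepsilon\Delta .
\end{equation}
Proposition~\ref{prop:curv} with $s=\kappa$ gives $\lambda F^*(\kappa\one_O)\ge(1-c_k)f(O)/e$, and $\Delta\le f(O)$.
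\end{proof}

\begin{remark}
The strategy needs neither $k$ nor $c_k$. Its bound is optimal, because the hard instances of Theorem~\ref{thm:svw} satisfy $c_k\le c$ by Theorem~\ref{thm:mono}.
\end{remark}

\begin{remark}
Inequality \eqref{additive} holds for every base in place of $O$, and it does not require $f$ to be nondecreasing or nonnegative. By convexity, $\lambda F^*(\kappa\one_O)\ge\frac1e\sum_{j\in O}\varrho_j(X\setminus\{j\})$. The right side is the corresponding term in the guarantee of \cite{SVW}, so \eqref{additive} is at least as strong on every instance.
\end{remark}

\subsection{Performance Bounds Beyond the Critical Batch Size}

The curvature of a batch $I$ is governed by $f(I)-f^*(I)=f(I)+f(X\setminus I)-f(X)$. This quantity does not detect a perturbation of $f$ that changes sign under complementation. We use such a perturbation to hide a good solution.

\begin{theorem}\label{thm:hard}
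Fix $\nu,c\in(0,1]$ and $\varepsilon>0$. Consider uniform matroids of rank $K$ on $2K$ elements, and polymatroid set functions with $c_k\le c$ for all $\nu K\le k\le K$. Any randomized algorithm whose expected approximation ratio on all these instances is at least
\[
1-\frac{c}{4-2\nu(1-c)}+\varepsilon
\]
makes $e^{\Omega(K)}$ evaluations in the worst case.
\end{theorem}
\begin{proof}
Fix a small $\delta>0$, and let
\[
\beta=\frac{(2-\nu)(1-c)}{2c},\qquad \psi(d)=\tfrac14\operatorname{sgn}(d)\,(|d|-\delta)_+^2 .
\]
Let $T\subseteq X$ have $K$ elements. For $S\subseteq X$, write $u=|S\cap T|/K$, $v=|S\setminus T|/K$, and $\sigma=u+v$. Define
\[
f_T(S)=(1+\beta)\sigma-\frac{\sigma^2}4+\psi(u-v).
\]
The partial derivatives in $u$ and $v$ are $1+\beta-\sigma/2\pm\psi'(u-v)$. Since $\psi'$ is $\frac12$-Lipschitz, both are nonincreasing in $u$ and in $v$. Both equal $\beta\ge0$ at $u=v=1$. Hence $f_T$ is a polymatroid set function, and $f_T^*(S)\ge\beta\sigma$.

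Complementation replaces $\sigma$ by $2-\sigma$ and $u-v$ by $v-u$. Since $\psi$ is odd, $f_T(S)-f_T^*(S)=\sigma-\sigma^2/2$. For $\nu\le\sigma\le1$, it follows that
\[
1-\frac{f_T^*(S)}{f_T(S)}\le\frac{2-\sigma}{2-\sigma+2\beta}\le\frac{2-\nu}{2-\nu+2\beta}=c .
\]

Now choose $T$ uniformly at random. For a fixed $S$, Hoeffding's inequality for sampling without replacement \cite{Hoe} gives $\Pr(|u-v|>\delta)\le2e^{-K\delta^2/2}$. Suppose that the algorithm makes at most $Q$ evaluations. Fix its random choices, and run it with the answers $(1+\beta)\sigma-\sigma^2/4$, which do not depend on $T$. With probability at least $1-2(Q+1)e^{-K\delta^2/2}$, all its queries and its output satisfy $|u-v|\le\delta$. In that event it behaves identically on $f_T$ and returns a value of at most $3/4+\beta$.

On the other hand, $f_T(T)=3/4+\beta+(1-\delta)^2/4$. As $\delta\to0$, the ratio of these values tends to
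\[
1-\frac1{4(1+\beta)}=1-\frac c{4-2\nu(1-c)} .
\]
So for small $\delta$ and large $K$, the stated guarantee fails for some $T$ unless $Q\ge e^{K\delta^2/4}$.
\end{proof}

\begin{corollary}\label{cor}
Fix $\nu\in(0,1]$ and let $k=\lfloor\nu K\rfloor\ge1$. The ratio $1-c_k/e-\varepsilon$ is attainable for every $\varepsilon>0$ with polynomially many evaluations if and only if $\nu\le2-e/2$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $\nu>\kappa$, choose $\nu'<\nu$ and $c>0$ with $\nu'(1-c)>\kappa$. Then $4-2\nu'(1-c)<e$, and $k\ge\nu'K$ for large $K$. Apply Theorem~\ref{thm:hard} with $\nu'$.
\end{proof}

The next theorem shows that Theorem~\ref{thm:hard} is nearly tight for small curvature.

\begin{theorem}\label{thm:beyond}
In the setting of Theorem~\ref{thm:main}, we can find in polynomial time a base $S$ such that, for every $k$ with $\nu=k/K\in[\kappa,1]$,
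\[
\frac{\E f(S)}{f(O)}\ge1-\frac{\nu\,c_k}{4-e+(e-2)\nu}-\varepsilon .
\]
\end{theorem}
\begin{proof}
We first certify $(f+f^*)/2$. Use $U_\xi$ and $\omega$ from the proof of Proposition~\ref{prop:main}, and let $p$ be the greedy vector of $f$ for the ordering $1,\dots,n$. By Lemma~\ref{lem:greedy} applied to complements, $p(T)\ge f^*(T)$ and $\omega(U_\xi)\ge f^*(U_\xi)=p(U_\xi)$. Hence $\ip{p}{\one_T-x}\ge f^*(T)-\ip\omega x$. Lemma~\ref{lem:concave} gives the familiar local search inequality
\[
2F(x)+\ip{\nabla F(x)}{\one_T-x}\ge F(x\vee\one_T)+F(x\wedge\one_T),
\]
whose right side is at least $\ip{\omega}{\one_T+x}=f(T)+\ip\omega x$. Adding the two inequalities shows that an estimate of $(\nabla F(x)+p)/2$ is a valid sampler.

Run the strategy with both samplers, and let $S$ be the better output. Put $\ell=(1-\varepsilon)f(O)-\E f(S)$ and $G(s)=sf(O)-F^*(s\one_O)$. The two guarantees give $e\kappa\ell\le G(\kappa)$ and $2\ell\le G(1)$. The affine function $4-e+(e-2)s$ equals $e\kappa$ at $s=\kappa$ and $2$ at $s=1$, and $G$ is concave. Therefore
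\[
\bigl(4-e+(e-2)\nu\bigr)\ell\le G(\nu)\le c_k\,\nu f(O),
\]
where the last step is Proposition~\ref{prop:curv}.
\end{proof}

\begin{remark}\label{rem:gap}
For $\nu\in[\kappa,1]$ and curvature tending to $0$, the optimal loss per unit of curvature lies between $1/(4-2\nu)$ and $\nu/(4-e+(e-2)\nu)$. The ratio of these bounds is
\[
1+\frac{2(\nu-\kappa)(1-\nu)}{4-e+(e-2)\nu}\le1+\frac{t^2}{2e\kappa}<1.04 .
\]
They coincide at both ends. In particular, the optimal ratio in terms of $c_K$ is $1-c_K/2+O(c_K^2)$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Sensing with Redundancy}

Let $f(S)$ be the joint entropy of a set $S$ of discrete sensors, each of which has entropy at least one bit. Let $r=\sum_jf(\{j\})-f(X)$ be their total redundancy. Subadditivity gives $f(I)\le\sum_{j\in I}f(\{j\})$ and $f^*(I)\ge\sum_{j\in I}f(\{j\})-r$. Hence $c_k\le r/k$.

Suppose that $r\le K/10$ and that the sensors include $K/20$ disjoint pairs of duplicates. Then $c_k=1$ for every $k\le K/20$. Theorem~\ref{thm:svw} gives only $1-1/e$, and the harmonic bound stays at $1/2$ for all these batch sizes. For large $K$, Theorem~\ref{thm:main} gives a ratio above $0.94$, since $\lambda/10<0.06$.

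\subsection{Maximum Coverage}\label{sec:cover}

For a uniform matroid with $K=2k$, the exponential bound stated in \cite{LZCP} for the $k$-batch greedy strategy is $1-c_k/4$. This would be better than $1-c_k/e$, at the price of exhaustive search. However, its proof bounds the gain of a batch on top of $O$ in a way that requires the batch to be disjoint from $O$, and the bound can fail.

Let $K=4$ and $k=2$, and let $f$ count the points covered by a selection from
\[
S_1=\{1,2,3\},\quad S_2=\{4,5,6\},\quad S_3=\{7,8,9\},\quad S_4=\{10,11,12\},\quad S_5=\{1,4,7\}.
\]
Up to symmetry, the batches are $\{S_1,S_2\}$, $\{S_1,S_4\}$, $\{S_1,S_5\}$, and $\{S_4,S_5\}$. Their values of $1-f^*/f$ are $1/3$, $1/6$, $2/5$, and $1/2$, so $c_2=1/2$. The strategy may begin with $\{S_4,S_5\}$, and then it covers $10$ points while the optimum covers $12$. The ratio $5/6$ is less than $1-c_2/4=7/8$.

\section{Perspectives and Open Problems}\label{sec:open}

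The first open problem is to close the gap in Remark~\ref{rem:gap}. We conjecture that the loss per unit of curvature, for small curvature, is $\max\{1/e,\,1/(4-2\nu)\}$ for all $\nu\in(0,1]$. The exact ratio for a fixed positive curvature and $\nu>\kappa$ is also open.

A second problem concerns explicitly represented objectives. Theorem~\ref{thm:hard} is a statement about oracles, and the critical batch size for coverage functions may be larger.

Finally, the inequality in Lemma~\ref{lem:scalar}a is tight at $\eta=1/2$ and as $\eta\to0$, and it has little slack for $\eta>1/2$. A proof of Proposition~\ref{prop:main} without numerical estimates might help with the conjecture above.

\section{Conclusions}

In this paper, we determined how far the optimal curvature bound extends to batched curvature. The ratio $1-c_k/e-\varepsilon$ is attainable in polynomial time under any matroid constraint for batches of up to $2-e/2$ times the rank, and it requires exponentially many evaluations for every larger fraction. We also gave bounds for larger batches that nearly match when the curvature is small.

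\appendix
\section{Proof of Lemma~\ref{lem:scalar}}\label{app}

Write $d=\eta-1/2$ and $q=1-\eta$. Define
\[
\phi=\eta^{\eta/q},\qquad h=\frac{e^\eta-1}{\eta},\qquad p=1-qe^\eta,\qquad E=\frac{p^{1/q}}{\eta},
\]
and the following four functions of $\eta$:
\[
A=\mu_\infty(t,\eta)=\frac{\kappa-\kappa^{1/\eta}}q,\qquad B=\mu_0(t,\eta)=\frac{t-t^{1/q}}\eta,
\]
\[
C=\mu_1(\eta,\eta)=1-\frac{h+E}e,\qquad D=\mu_0(\eta,\eta)=1-\phi .
\]
The expansion $\phi=\exp\bigl(-1+\sum_{i\ge1}q^i/(i(i+1))\bigr)$ shows that $\phi$ has positive Taylor coefficients in $q$. In particular, $\phi$ is convex and decreasing in $\eta$.

At $\eta=1/2$, we have $A=B=2\kappa t$ and $C=D=1/2$. The derivatives there are
\begin{align*}
A_1&=4\kappa t+8\kappa^2\ln\kappa\approx-0.541280, & B_1&=-4\kappa t-8t^2\ln t\approx0.136029,\\
C_1&\approx-0.268209, & D_1&=2\ln2-1\approx0.386294 .
\end{align*}
We define $\theta\approx0.227719$ as the solution of the linear equation
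\begin{equation}\label{theta}
C_1+\tfrac3{10}(\tfrac12-\theta)(D_1-C_1)+\lambda\bigl(2\kappa t+\theta A_1+(\tfrac12-\theta)B_1\bigr)=0 .
\end{equation}
For $\eta\le3/4$, we take $y^+=y^-=\eta$. The choice for $\eta>3/4$ is given in Section~\ref{app:top}.

\subsection{Statement b}

The function $y+q\mu_0(y,\eta)$ has derivative $(1-y^{\eta/q})/\eta\ge0$ in $y$. Using $y^-\le\eta$ and $\phi\ge1/2-D_1d$, we get
\[
y^-+q\mu_0(y^-,\eta)\le1-q\phi\le\tfrac34+d\ln2-D_1d^2 .
\]
Let $L=\ln(1/t)$ and $r=\eta/q$. We have $L>1$, $tL\le1/e$, and $(1-e^{-u})/u\le1/(1+u/2)$ for $u>0$. Therefore
\[
qB=t\,\frac{1-e^{-Lr}}r\le\frac1e\cdot\frac{2(1-\eta)}{2-\eta}\le\frac1e\Bigl(\frac23-\frac89d\Bigr),
\]
where the last step uses concavity. So the left side of statement~b is at most
\[
0.572+0.021|d|-0.115d^2<0.573<\lambda .
\]

\subsection{Statement a for $\eta\le\theta$}

Here $p\le1/e$, so $p^{\eta/q}\le e^{-\eta/q}\le q$ and $E\le qp/\eta=q(e^\eta-h)$. Hence
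\[
h+E\le(2-\eta)e^\eta-1\le1+\eta .
\]
Also $\phi(\eta)\ge\phi(0.23)>0.644>\kappa$, and $\phi\ge\kappa$ is equivalent to $A\ge\kappa$. Thus
\[
R=C+\lambda\eta A\ge1-\frac{1+\eta}e+\frac\eta e=1-\frac1e .
\]

\subsection{Statement a for $\theta\le\eta\le3/4$}

For an analytic function $G$, let $\widehat G(\eta)=\bigl(G(\eta)-G(\frac12)-G'(\frac12)d\bigr)/d^2$, extended analytically to $\eta=1/2$. We have $R(1/2)=1/2+t/e=1-1/e$, and \eqref{theta} says that $R'(1/2)=0$. So it suffices to prove that
\begin{equation}\label{Rhat}
\widehat R=\tfrac3{10}(D_1-C_1)+\lambda B_1+(1-w)\widehat C+w\widehat D+\lambda\theta\widehat A+\lambda(\eta-\theta)\widehat B
\end{equation}
is nonnegative. We bound the four functions on $[1/5,3/4]$.

\emph{The function $D$.} Since $\phi$ has positive Taylor coefficients in $q$, the function $\widehat D=-\widehat\phi$ is increasing in $\eta$. Its values satisfy $\widehat D(1/5)>-0.59$ and $\widehat D(1/2)>-0.38$.

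\emph{The function $C$.} Write $p=\eta^2Y(\eta)$, where $Y(\eta)=\int_0^1ue^{u\eta}\,du$ and $Y(1)=1$. Then
\[
\ln E=\frac{(1+\eta)\ln\eta+\ln Y}{q}=-2-\sum_{i\ge2}\frac{i-1}{i(i+1)}q^i-\int_0^1(\ln Y)'(1-sq)\,ds .
\]
The third derivative of $\ln Y$ is the third central moment of a random variable in $[0,1]$, so its absolute value is at most $1/4$. Hence $(\ln E)''\le-1/3+1/12=-1/4$. With $l=(\ln E)'(1/2)\approx0.4297$, this gives
\[
E(\eta)\le E(\tfrac12)\,e^{ld-d^2/8}\le E(\tfrac12)(1+ld),
\]
because $\ln(1+u)\ge u-0.6u^2$ for $|u|\le0.2$. Thus $\widehat E\le0$. Since $h$ has positive Taylor coefficients, $\widehat h\le\widehat h(3/4)<0.2601$. We conclude that $\widehat C\ge-0.096$.

\emph{The functions $A$ and $B$.} We use the values
\[
\begin{array}{c|ccc}
\eta&1/7&1/5&3/4\\\hline
\widehat A&0.331&0.481&0.454
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\eta&1/5&3/4&4/5\\\hline
\widehat B&-0.155&-0.602&-0.663
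\end{array}
\]
which are accurate to $10^{-3}$. For a constant $a>0$, the fourth derivative of $e^{-a/s}$ in $s$ is
\[
s^{-4}e^{-u}u\,(u^3-12u^2+36u-24),\qquad u=a/s .
\]
The cubic factor has one root in each of $(0,1)$, $(3.2,4)$, and $(6,8)$.

The function $\eta d^2(\widehat B+0.61)$ is a cubic polynomial minus $t^{1/q}$. On $[0,4/5]$ we have $u=\ln(1/t)/q\in(1,6)$, so its fourth derivative has at most one zero. By Rolle's theorem, the function has at most five zeros there, counted with multiplicity. Hence $\widehat B+0.61$ has at most two, and one of them lies in $(3/4,4/5)$. It is positive at $1/5$ and at $3/4$, so a negative value between these points would require two more zeros. Thus $\widehat B\ge-0.61$ on $[1/5,3/4]$.

The same argument applies to $qd^2(\widehat A-0.4)$ on $[1/7,1]$, where $u=\ln(1/\kappa)/\eta<3.2$. Here $\widehat A-0.4$ has a zero in $(1/7,1/5)$, and we obtain $\widehat A\ge0.4$ on $[1/5,3/4]$.

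\emph{Conclusion.} The first two terms of \eqref{Rhat} add up to more than $0.274$, and $0.4\lambda\theta>0.052$. For $\eta\le1/2$, we have $w\le0.082$ and $\lambda(\eta-\theta)\le0.157$, so
\[
\widehat R\ge0.274-0.096-0.494\cdot0.082+0.052-0.61\cdot0.157>0 .
\]
For $1/2\le\eta\le3/4$, we have $w\le0.157$ and $\lambda(\eta-\theta)\le0.3$, so
\[
\widehat R\ge0.274-0.096-0.284\cdot0.157+0.052-0.61\cdot0.3>0 .
\]

\subsection{Statement a for $\eta>3/4$}\label{app:top}

We now regard all quantities as functions of $q\in[0,1/4]$, extended continuously to $q=0$. Then $w'=-0.3$ and $0.15\le w\le0.24$. Put
\[
v=2e^{q-1},\qquad z=\frac{1-(1-w)v}{w},\qquad y^+=1-vq,\qquad y^-=1-zq .
\]
We have $(1-w)y^++wy^-=\eta$. Since $0.73<v<1$, we have $z>1$. Moreover,
\[
wz'=0.3z-(1.3-w)v,\qquad wz''=0.6z'-(1.6-w)v .
\]
The first expression is negative whenever $z\le2$, and $z(0)<1.9$. Therefore $1<z<2$, $-6\le z'<0$, and $z''<0$. In particular, $0\le y^-\le\eta\le y^+\le1$.

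The function $y-\eta\mu_\infty(y,\eta)$ and its derivative in $y$ vanish at $y=0$. Its second derivative is $(1-y)^{1/\eta-2}/\eta\le1/(\eta(1-y))$. Hence $t-\eta A\le(t+\kappa\ln\kappa)/\eta\le0.074/\eta$. Using $1-(1-y^+)e^\eta=1-2q$ and substituting into the definition of $R$, we obtain $\eta(R-1+1/e)\ge J(q)$, where
\begin{align*}
J(q)=\lambda(1-q)-\Bigl[&(1-w)\Bigl(1+\frac1e-v\Bigr)+\frac{1-w}e(1-2q)^{1/q}+w(1-zq)^{1/q}\\
&+\frac{0.074\lambda\theta}{1-q}+\lambda(1-q-\theta)\,t^{1/q}\Bigr].
\end{align*}
We bound from below the second derivatives of the five terms in the bracket.

The first has second derivative $-(1.6-w)v\ge-1.6$. The fourth is convex. So is the fifth, whose second derivative has the sign of $(1-q-\theta)(L/q-2)-2q>0$.

For the other two, write $(1-zq)^{1/q}=e^{-\chi(z,q)}$ with $\chi(z,q)=\int_0^z(1-sq)^{-1}\,ds$. For $0\le z\le2$ and $0\le q\le1/4$, we have
\[
\chi\ge z,\qquad\chi_z\ge0,\qquad\chi_{zq}\ge0,\qquad\chi_{zz}\le1,\qquad\chi_{qq}\le43 .
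\]
Every positive smooth function $G$ satisfies $G''\ge G\,(\ln G)''$. The second term is at most $e^{-3}<0.05$, and its logarithm has second derivative at least $-44$. The third term is at most $0.24/e<0.09$, and its logarithm has second derivative
\[
-(w'/w)^2-\chi_{zz}(z')^2-2\chi_{zq}z'-\chi_{qq}-\chi_zz''\ge-4-36-43=-83 .
\]
Altogether, $J''\le1.6+2.2+7.5<12$.

The following values of $10^4J(i/40)$ are accurate to within $1$:
\[
\begin{array}{c|ccccccccccc}
i&0&1&2&3&4&5&6&7&8&9&10\\\hline
10^4J(i/40)&50&34&23&18&17&19&24&30&35&38&38
\end{array}
\]
Between consecutive nodes, $J$ is at least its linear interpolant minus $12/(8\cdot40^2)<0.001$. Hence $J>0$ on $[0,1/4]$, which completes the proof. \qed

\end{document}
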